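# Limits of convergence for the Bayesian inversion theory with projected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the convergence of Gaussian posterior distributions for an injective linear inverse problem with white noise survives a refinement of the finite dimensional data space. We show that the expected posterior means of all refinements fill, up to closure, an explicit ellipsoid. Along a subsequence, one fixed Baire generic additional measurement is as harmful as the worst refinement. For a fixed centered prior, convergence under all refinements and for all vanishing noise levels holds exactly for solutions in the Cameron–Martin space. For rougher solutions we obtain the exact order of the worst case error in the Ky Fan metric and sharp convergence thresholds, assuming a link condition, polynomially decaying prior eigenvalues, and an order optimal discretization.

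## 1. Introduction

We consider the linear ill-posed equation

$$Tx=y, \tag{1.1}$$

where $\mathcal X$ and $\mathcal Y$ are infinite dimensional real separable Hilbert spaces and $T\in L(\mathcal X,\mathcal Y)$ is injective with dense range. The exact solution is denoted by $x^\dagger$. Only finitely many noisy measurements are available: for a finite dimensional space $V\subset\mathcal Y$ with orthogonal projector $Q_V$, one observes $Q_Vy+E_V$, where $E_V$ has the distribution $N(0,\sigma^2Q_V)$.

We use the *weighted Bayesian approach* of Neubauer and Pikkarainen [14] with prior mean zero. The prior is $N(0,\sigma^2\alpha^{-1}\Gamma)$, where $\Gamma$ is a positive definite self adjoint trace class operator and $\alpha>0$ is a weight. The choice $\alpha=\sigma^2$ gives the usual, *unweighted* approach with the fixed prior $N(0,\Gamma)$. The posterior distribution is a random Gaussian measure $M_V$ on $\mathcal X$. As in [1, 7, 14], its error is measured in the Ky Fan metric.

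In [14], the data spaces are $n$-dimensional spaces $\mathcal Y_n$ of which nothing is required but

$$\lim_{n\to\infty}\|(I-Q_{\mathcal Y_n})z\|=0\qquad\text{for all } z\in\mathcal Y. \tag{1.2}$$

For compact $T$ and suitable weights, [14, Theorem 4.1] yields convergence in the Cameron–Martin space $\mathcal X_\Gamma:=\mathcal R(\Gamma^{1/2})$, normed by $\|x\|_\Gamma:=\|\Gamma^{-1/2}x\|$, provided that $x^\dagger\in\mathcal X_\Gamma$. The noise level has to satisfy $\sigma n^{1/2}\to0$ and may decay exponentially in $n$. For convergence in $\mathcal X$, the authors point to Hilbert scales and a link condition between $T$ and $\Gamma$, but leave this analysis aside.

The assumption on $x^\dagger$ is restrictive, since $\mathcal X_\Gamma$ has prior probability zero. Without discretization, a link condition does remove it (cf. [13] and, in the Bayesian setting, [6, 9]). We show that it cannot be removed at the level of generality of [14], and we determine what is needed instead.

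Condition (1.2) is inherited by larger spaces, in particular by

$$\mathcal Y_n^\varphi:=\mathcal Y_n+\operatorname{span}\{\varphi\},$$

where $\varphi\in\mathcal Y$ represents one additional measurement that does not depend on $n$. We call convergence *stable* if it is uniform over all finite dimensional spaces containing $\mathcal Y_n$. Our results are the following.

(i) For all $T$, $\Gamma$, $\mathcal Y_n$ as above and every individual $x^\dagger$, we compute the worst error over all larger spaces up to universal constants. If convergence is not stable, then it fails for $\mathcal Y_n^\varphi$ for a residual set of $\varphi$.

(ii) The unweighted posterior converges stably for all sequences $\sigma_n\to0$ if and only if $x^\dagger\in\mathcal X_\Gamma$.

(iii) Suppose that the eigenvalues of $\Gamma$ decay like $i^{-2s}$, that $T$ is smoothing of order $a>0$ in the associated Hilbert scale, and that the spaces $\mathcal Y_n$ have the optimal approximation order. Let $\sigma_n\to0$. Then the unweighted posterior converges stably for all solutions of smoothness $\beta\in[0,s)$ if and only if

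$$\inf_n\ \sigma_n\,n^{s(a+s)/(s-\beta)}>0 .$$

It converges stably for almost every solution drawn from the prior if and only if $\sigma_nn^{2s(a+s)}\to\infty$. We also obtain the exact condition for general weights $\alpha_n\to0$ and, for nested spaces, the critical exponent for the discrepancy principle.

Thus, outside $\mathcal X_\Gamma$, convergence can be destroyed by measuring more and by measuring more accurately.

The classical divergence examples for projection methods concern a discretization of $\mathcal X$ (see [8, 16]), whereas projection of exact data always converges in the norm that is minimized [3, Theorem 3.24]. Upper bounds for discretized problems in Hilbert scales are given in [11]. For point evaluations, upper bounds outside the Cameron–Martin space that deteriorate with the mesh ratio appear in [12, 17]. The closest negative result known to us is the divergence of cubic spline interpolants of continuous functions on irregular meshes [15]. Our upper bounds use standard arguments. The contribution lies in the matching lower bounds, which hold for every initial discretization. The ellipsoid in Theorem 3.1 is an analogue of those found by Chamberlain and Leamer [2, 10] for regression with a varying prior covariance. Category arguments for Bayesian inconsistency go back to Freedman [4], where the prior and the true parameter vary.

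The paper is organized as follows. Section 2 contains the formulas for the posterior and two auxiliary results. In Section 3 we prove (i) and (ii). Section 4 treats Hilbert scales and ends with an example in which the whole sequence of solutions diverges.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le cB$ with a constant $c$, and $A\asymp B$ if also $B\lesssim A$. In Sections 2 and 3 these constants are universal. Inequalities between self adjoint operators refer to their quadratic forms. Let $\Gamma e_i=g_ie_i$ with an orthonormal basis $\{e_i\}$ and $g_1\ge g_2\ge\dots>0$.

The operator $K:=T\Gamma^{1/2}$ is compact and injective and has dense range. For a closed subspace $V\subset\mathcal Y$, let $x_V$ be the minimizer and $j_V$ the minimal value of

$$J_V(x):=\|Q_V(Tx-y)\|^2+\alpha\|x\|_\Gamma^2,\qquad x\in\mathcal X_\Gamma .$$

With $G_V:=Q_VKK^*|_V$ it holds that

$$x_V=\Gamma T^*(\alpha I+G_V)^{-1}Q_Vy,\qquad j_V=\alpha\langle(\alpha I+G_V)^{-1}Q_Vy,Q_Vy\rangle . \tag{2.1}$$

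We set $S_V:=(\alpha I+K^*Q_VK)^{-1}$ and $C_V:=\Gamma^{1/2}S_V\Gamma^{1/2}$. Completing the square gives

$$J_V(x_V+\Gamma^{1/2}S_V^{1/2}u)=j_V+\|u\|^2,\qquad u\in\mathcal X, \tag{2.2}$$

and hence

$$\|x-x_V\|^2\le\|C_V\|\,J_V(x),\qquad x\in\mathcal X_\Gamma . \tag{2.3}$$

Note that $C_W\le C_V$ if $W\supset V$. If $\dim V=n$, then $\Gamma-\alpha C_V$ has rank at most $n$. The decreasingly ordered eigenvalues therefore satisfy

$$\lambda_i(\alpha C_V)\ge g_{n+i},\qquad i\in\mathbb N. \tag{2.4}$$

For finite dimensional $V$, the posterior is $M_V=N(X_V,\Gamma_V)$ with

$$X_V:=x_V+\Gamma^{1/2}S_VK^*E_V,\qquad \Gamma_V:=\sigma^2C_V$$

(cf. [14, Section 4]). The posterior mean $X_V$ is Gaussian with expectation $x_V$. Its covariance $\sigma^2\Gamma^{1/2}S_VK^*Q_VKS_V\Gamma^{1/2}$ is bounded by $\Gamma_V$.

We need the Prokhorov and Ky Fan metrics only when one argument is a point measure.

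**Definition 2.1. (Prokhorov and Ky Fan distances).** *For a probability measure $\mu$ and a random probability measure $M$ on $\mathcal X$,*

$$\rho_{\rm P}(\mu,\delta_x):=\inf\{\varepsilon>0:\ \mu(\{z:\|z-x\|\ge\varepsilon\})\le\varepsilon\},$$

$$\rho_{\rm K}(M,\delta_x):=\inf\{\varepsilon>0:\ \mathbb P(\rho_{\rm P}(M,\delta_x)>\varepsilon)<\varepsilon\}.$$

For a covariance operator $C\ne0$ we put

$$\kappa(C):=\big(\operatorname{tr}C+\|C\|\ln^+(1/\|C\|)\big)^{1/2},\qquad \ln^+:=\max\{0,\ln\}.$$

Since $t(1+\ln^+(1/t))$ is increasing, $\kappa(C)$ is increasing in each eigenvalue of $C$. It tends to zero if and only if $\operatorname{tr}C$ does. The next proposition is a two-sided variant of [14, Proposition 2.5]. It follows from Anderson's inequality and Gaussian concentration (cf., e.g., [5, Chapter 2]).

**Proposition 2.2.** *Let $V$ be finite dimensional and $b:=\|x_V-x^\dagger\|$. Then*

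$$\rho_{\rm K}(M_V,\delta_{x^\dagger})\asymp\min\{1,\ b+\kappa(\Gamma_V)\}. \tag{2.5}$$

*Moreover, if $b>1$, then*

$$\rho_{\rm K}(M_V,\delta_{x^\dagger})\ge1-(2/(b-1))^{1/2}. \tag{2.6}$$

**Proof.** Let $\rho$ be the distance in question and $\lambda:=\|\Gamma_V\|$. Let $\zeta_0$ have the distribution $N(0,\Gamma_V)$ and be independent of $X_V$. Then $\zeta:=X_V+\zeta_0-x^\dagger$ is Gaussian with mean $x_V-x^\dagger$ and covariance at most $2\Gamma_V$. Definition 2.1 and Markov's inequality yield

$$\rho<\varepsilon<1\ \Longrightarrow\ \mathbb P(\|\zeta\|<\varepsilon)\ge(1-\varepsilon)^2,\qquad\quad \mathbb P(\|\zeta\|\ge\varepsilon)<\varepsilon^2\ \Longrightarrow\ \rho\le\varepsilon. \tag{2.7}$$

By Gaussian concentration,

$$\mathbb P\big(\|\zeta\|\ge b+(2\operatorname{tr}\Gamma_V)^{1/2}+t\big)\le e^{-t^2/(4\lambda)}.$$

If $\lambda\le1/e$, we choose $t^2=4\lambda\ln(1/\lambda)$. The right-hand side then equals $\lambda<t^2$, so that $\rho\le b+3\kappa(\Gamma_V)$. If $\lambda>1/e$, this bound holds because $\rho\le1$.

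For the lower bound we may assume that $\rho<1/24$. Let $\rho<\varepsilon<1/24$. By (2.7), $\mathbb P(\|\zeta\|\ge\varepsilon)\le2\varepsilon$. Since $\mathbb P(\|\zeta\|\ge b)\ge1/2$, it follows that $b<\varepsilon$. Anderson's inequality gives $\mathbb P(\|\zeta_0\|\ge\varepsilon)\le2\varepsilon$. On the other hand, $\mathbb E\|\zeta_0\|^4\le3(\operatorname{tr}\Gamma_V)^2$ and the Paley–Zygmund inequality give $\mathbb P(\|\zeta_0\|^2>\frac12\operatorname{tr}\Gamma_V)\ge1/12$. Hence $\operatorname{tr}\Gamma_V\le2\varepsilon^2$.

Put $u:=\varepsilon\lambda^{-1/2}\ge2^{-1/2}$. The component of $\zeta_0$ along a leading eigenvector of $\Gamma_V$ shows that

$$e^{-u^2}\lesssim\mathbb P(\|\zeta_0\|\ge\varepsilon)\le2u\lambda^{1/2}\le2e^{u^2}\lambda^{1/2}.$$

Thus $\ln(1/\lambda)\lesssim u^2$, i.e., $\lambda\ln(1/\lambda)\lesssim\varepsilon^2$. This proves (2.5).

Finally, the component of $\zeta$ in the direction of its mean is normal with mean $b$. If it is not constant, its density increases on $(-\infty,b]$ and is therefore at most $1/(b-1)$ on $[-1,1]$. In either case $\mathbb P(\|\zeta\|<1)\le2/(b-1)$, and (2.6) follows from (2.7). ∎

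A set is called *residual* if it contains a countable intersection of dense open sets. The following observation allows us to replace a sequence of additional measurements by a single one.

**Proposition 2.3.** *Let (1.2) hold and let $\mathcal I\subset\mathbb N$ be infinite. For $n\in\mathcal I$, let $f_n:\mathcal Y\setminus\mathcal Y_n\to\mathbb R$ be continuous, with $f_n(\varphi)$ depending only on the space $\mathcal Y_n^\varphi$, and let $t_n<\sup f_n$. Then, for all $\varphi$ in a residual subset of $\mathcal Y$, it holds that $f_n(\varphi)>t_n$ for infinitely many $n\in\mathcal I$.*

**Proof.** The set $O_n:=\{\varphi\notin\mathcal Y_n: f_n(\varphi)>t_n\}$ is open and contains some element $\psi$. It then contains $v+\varepsilon\psi$ for all $v\in\mathcal Y_n$ and $\varepsilon\neq0$, so its closure contains $\mathcal Y_n$. By (1.2), the open set $\bigcup_{n\in\mathcal I,\,n\ge k}O_n$ is dense for every $k$. The assertion follows by intersecting over $k$. ∎

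## 3. Convergence analysis for general operators

A *refinement* of a finite dimensional space $V\subset\mathcal Y$ is a finite dimensional space $W$ with $V\subset W\subset\mathcal Y$. Suprema over $W\supset V$ always refer to refinements. One might expect $x_W$ to be close to the segment between $x_V$ and the undiscretized solution $x_{\mathcal Y}$. Its possible positions are in fact determined by

$$D_V:=C_V-C_{\mathcal Y}\ge0\qquad\text{and}\qquad d_V:=j_{\mathcal Y}-j_V\ge0 .$$

**Theorem 3.1.** *Let $V$ be finite dimensional, $\alpha>0$, and $x^\dagger\in\mathcal X$. For every refinement $W$ of $V$ there is a $\varphi\notin V$ with $x_W=x_{V+\operatorname{span}\{\varphi\}}$. The closure in $\mathcal X$ of the set of all $x_W$ is the ellipsoid*

$$\Big\{\tfrac12(x_V+x_{\mathcal Y})+\tfrac12\,d_V^{1/2}D_V^{1/2}w:\ \|w\|\le1\Big\}. \tag{3.1}$$

*It contains $x_V$ and $x_{\mathcal Y}$, and its diameter is $\omega_V:=(d_V\|D_V\|)^{1/2}$. In particular, $b_V:=\sup_{W\supset V}\|x_W-x^\dagger\|$ satisfies*

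$$\tfrac13\big(\|x_V-x^\dagger\|+\omega_V\big)\le b_V\le\|x_V-x^\dagger\|+\omega_V. \tag{3.2}$$

**Proof.** We define

$$L:=(I-Q_V)KS_V^{1/2}:\mathcal X\to V^\perp,\qquad r:=(I-Q_V)(y-Tx_V),\qquad A:=(I+LL^*)^{1/2}.$$

The operator $A$ is boundedly invertible on $V^\perp$. Let $W=V\oplus U$ with a closed subspace $U\subset V^\perp$. By (2.2),

$$J_W(x_V+\Gamma^{1/2}S_V^{1/2}u)=j_V+\|u\|^2+\|Q_U(Lu-r)\|^2 .$$

With $H_U:=(Q_UA^2|_U)^{-1}Q_U$, the minimizer is $u=L^*H_Ur$ and the minimal value is $j_V+\langle H_Ur,r\rangle$. Moreover,

$$S_W=S_V^{1/2}(I+L^*Q_UL)^{-1}S_V^{1/2}=S_V^{1/2}(I-L^*H_UL)S_V^{1/2}.$$

The operator $\Pi:=AH_UA$ is self adjoint and idempotent with range $AU$. It is therefore the orthogonal projector onto $AU$. Setting $Z:=\Gamma^{1/2}S_V^{1/2}L^*A^{-1}$ and $z:=A^{-1}r$, which do not depend on $U$, we obtain

$$x_W=x_V+Z\Pi z,\qquad j_W=j_V+\|\Pi z\|^2,\qquad C_W=C_V-Z\Pi Z^*. \tag{3.3}$$

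For $U=V^\perp$ we have $\Pi=I$. Hence $x_{\mathcal Y}=x_V+Zz$, $d_V=\|z\|^2$, and $D_V=ZZ^*$.

As $W$ runs through all refinements, $\Pi$ runs through all orthogonal projectors of finite rank in $V^\perp$. Every $\Pi z$ lies on the sphere

$$\Sigma:=\{v\in V^\perp:\langle v,z-v\rangle=0\}=\{v\in V^\perp:\|v-\tfrac z2\|=\tfrac12\|z\|\}.$$

Conversely, every $v\in\Sigma$ equals $\Pi z$ for a projector of rank one. If $v\ne0$, we project onto $\operatorname{span}\{v\}$, and if $v=0$, onto any line orthogonal to $z$. This proves the first assertion and shows that the set of all $x_W$ is $x_V+Z\Sigma$. It contains $x_V$ and $x_{\mathcal Y}$, because $0,z\in\Sigma$.

Since $V^\perp$ is infinite dimensional, every point of the closed ball bounded by $\Sigma$ is the weak limit of a sequence in $\Sigma$. Since $Z$ is compact, the closure of $Z\Sigma$ is the image of this ball. By the polar decomposition, $Z$ and $(ZZ^*)^{1/2}$ map the closed unit balls onto the same set. This proves (3.1). Finally, (3.2) follows from

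$$\max\{\|x_V-x^\dagger\|,\ \omega_V/2\}\le b_V\le\|x_V-x^\dagger\|+\omega_V .\qquad ∎$$

From now on, $\{\mathcal Y_n\}$ is a sequence with $\dim\mathcal Y_n=n$ that satisfies (1.2). All quantities belonging to $\mathcal Y_n$ and its refinements are formed with $\sigma=\sigma_n$ and $\alpha=\alpha_n$. We abbreviate $b_n:=b_{\mathcal Y_n}$, $\omega_n:=\omega_{\mathcal Y_n}$, and $\Gamma_n:=\Gamma_{\mathcal Y_n}$.

**Definition 3.2. (Stable convergence).** *The posterior converges stably at $x^\dagger$ if*

$$\sup_{W\supset\mathcal Y_n}\rho_{\rm K}(M_W,\delta_{x^\dagger})\to0\qquad\text{as } n\to\infty .$$

**Theorem 3.3.** *Let $x^\dagger\in\mathcal X$, $\sigma_n,\alpha_n>0$, and*

$$\varepsilon_n:=\min\{1,\ \|x_{\mathcal Y_n}-x^\dagger\|+\omega_n+\kappa(\Gamma_n)\}.$$

*Then*

$$\sup_{W\supset\mathcal Y_n}\rho_{\rm K}(M_W,\delta_{x^\dagger})\asymp\varepsilon_n . \tag{3.4}$$

*For every infinite set $\mathcal I\subset\mathbb N$ there is a residual set of $\varphi\in\mathcal Y$ such that*

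$$\rho_{\rm K}(M_{\mathcal Y_n^\varphi},\delta_{x^\dagger})\gtrsim\varepsilon_n\qquad\text{for infinitely many } n\in\mathcal I. \tag{3.5}$$

*In particular, if the posterior does not converge stably at $x^\dagger$, then $M_{\mathcal Y_n^\varphi}$ fails to converge to $\delta_{x^\dagger}$ for a residual set of $\varphi$. If $\{b_n\}$ is unbounded, then, for a residual set of $\varphi$,*

$$\limsup_{n\to\infty}\|x_{\mathcal Y_n^\varphi}\|=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\rho_{\rm K}(M_{\mathcal Y_n^\varphi},\delta_{x^\dagger})=1. \tag{3.6}$$

**Proof.** We have $\kappa(\Gamma_W)\le\kappa(\Gamma_n)$, with equality for $W=\mathcal Y_n$. Thus (3.4) follows from (2.5) and (3.2).

For $V=\mathcal Y_n$ and $W=\mathcal Y_n^\varphi$ with $\varphi\notin V$, the operator $\Pi$ in (3.3) projects onto the span of $A(I-Q_V)\varphi$. Hence

$$f_n(\varphi):=\|x_{\mathcal Y_n^\varphi}-x^\dagger\|\qquad\text{and}\qquad h_n(\varphi):=\kappa(\Gamma_{\mathcal Y_n^\varphi})$$

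are continuous on $\mathcal Y\setminus\mathcal Y_n$. By Theorem 3.1, $\sup f_n=b_n$. If $\Pi$ runs through the rank one projectors belonging to an orthonormal sequence, then $\operatorname{tr}(Z\Pi Z^*)\to0$ by the compactness of $Z$. Therefore $\sup h_n=\kappa(\Gamma_n)>0$.

Now Proposition 2.3, applied to $f_n+h_n$ with $t_n=\frac13(b_n+\kappa(\Gamma_n))$, yields (3.5) in view of (2.5) and (3.2). If convergence is not stable, we choose $\mathcal I$ such that $\inf_{n\in\mathcal I}\varepsilon_n>0$.

If $\{b_n\}$ is unbounded, we choose $\mathcal I$ such that $b_n\to\infty$ along $\mathcal I$ and apply Proposition 2.3 to $f_n$ with $t_n=b_n-1$. Together with (2.6) this proves (3.6). ∎

The next result identifies the role of the assumption $x^\dagger\in\mathcal X_\Gamma$.

**Corollary 3.4.** *Let $\alpha_n=\sigma_n^2$.*

*(a) If $x^\dagger\in\mathcal X_\Gamma$, then the posterior converges stably at $x^\dagger$ for every sequence $\sigma_n\to0$, and $\varepsilon_n\lesssim(1+\|x^\dagger\|_\Gamma)\kappa(\Gamma_n)$.*

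*(b) If $x^\dagger\notin\mathcal X_\Gamma$, then there are numbers $\sigma_n^*>0$ such that, for every sequence $0<\sigma_n\le\sigma_n^*$, (3.6) holds for a residual set of $\varphi$.*

**Proof.** For every closed subspace $V$ and $w\in\mathcal X$ we have $\|\alpha S_V\|\le1$ and

$$\|\alpha S_VK^*Kw\|\le\alpha\|w\|+\|K^*(I-Q_V)Kw\| .$$

Since $K^*K$ has dense range, $\alpha_nS_{\mathcal Y_n}\to0$ strongly whenever $\alpha_n\to0$, and $\alpha S_{\mathcal Y}\to0$ strongly as $\alpha\to0$. Dominated convergence in $\operatorname{tr}(\alpha C_V)=\sum_ig_i\langle\alpha S_Ve_i,e_i\rangle$ gives

$$\operatorname{tr}(\alpha_nC_{\mathcal Y_n})\to0\qquad\text{and}\qquad\operatorname{tr}(\alpha C_{\mathcal Y})\to0 . \tag{3.7}$$

If $x^\dagger\in\mathcal X_\Gamma$, then (2.3) with $x=x^\dagger$ yields $b_n^2\le\|\Gamma_n\|\,\|x^\dagger\|_\Gamma^2$. Now (a) follows from (3.2), (3.4), and (3.7).

Let $x^\dagger\notin\mathcal X_\Gamma$. We fix $V=\mathcal Y_n$ and let $\alpha\to0$. By (2.4) and (3.7), $\liminf\|\alpha D_V\|\ge g_{n+1}$. Since $K^*$ is injective, $G_V$ is invertible, and $j_V/\alpha$ is bounded by (2.1).

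On the other hand, $j_{\mathcal Y}/\alpha\to\infty$. Otherwise, along a sequence $\alpha\to0$, the elements $x_{\mathcal Y}$ would be bounded in $\mathcal X_\Gamma$ with $Tx_{\mathcal Y}\to y$. A weak accumulation point would solve (1.1) in $\mathcal X_\Gamma$, which contradicts the injectivity of $T$.

Consequently, $\omega_V^2=(d_V/\alpha)\|\alpha D_V\|\to\infty$. We choose $\sigma_n^*$ such that $\omega_n\ge n$ for all $\alpha\le(\sigma_n^*)^2$ and apply (3.2) and Theorem 3.3. ∎

The divergence can be due to $\varphi$ alone. If the $e_i$ are also eigenvectors of $T^*T$ and $\mathcal Y_n=\operatorname{span}\{Te_1,\dots,Te_n\}$, then

$$x_{\mathcal Y_n}=\sum_{i\le n}\frac{\|Ke_i\|^2}{\alpha_n+\|Ke_i\|^2}\langle x^\dagger,e_i\rangle e_i .$$

By (2.5) and (3.7), the unweighted posterior $M_{\mathcal Y_n}$ then converges for every $x^\dagger\in\mathcal X$ and every sequence $\sigma_n\to0$.

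## 4. Convergence analysis in Hilbert scales

In this section we determine how small the noise level and the weight may be. Let $\mathcal X_t$, $t\in\mathbb R$, be the Hilbert scale with norms $\|x\|_t^2:=\sum_ii^{2t}\langle x,e_i\rangle^2$. We assume throughout that

$$g_i\asymp i^{-2s}\quad\text{and}\quad\|Tx\|\asymp\|x\|_{-a}\qquad\text{for some } s>\tfrac12,\ a>0 . \tag{4.1}$$

Then $\mathcal X_\Gamma=\mathcal X_s$. We call $\{\mathcal Y_n\}$ *order optimal* if the quantity $\gamma_n$ of [14] satisfies

$$\gamma_n:=\|(I-Q_{\mathcal Y_n})K\|\lesssim n^{-(a+s)}, \tag{4.2}$$

which is the order of the singular values of $K$. Constants may now depend on the fixed exponents and on the constants in (4.1) and (4.2). None of our lower bounds uses (4.2).

The following lemma constructs a harmful measurement. It responds to a high frequency component of the solution, but the response is reconstructed in part at low frequencies, where it is large in the norm of $\mathcal X$.

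**Lemma 4.1.** *Let $0\le\beta\le s$, $n\in\mathbb N$, $\dim V\le n$, and $\ell\ge n$. There are a unit vector $\psi\perp V$, an element $u$ with $\|u\|_\beta=1$, $Tu\perp V$, and $\langle Tu,\psi\rangle\gtrsim\ell^{-a-\beta}$, and a number $\lambda\asymp\ell^{-2(a+s)}$ with the following properties. For every subspace $V'\subset V$ and $W:=V'\oplus\operatorname{span}\{\psi\}$,*

$$\|x\|\gtrsim n^{-s}\ell^{a+s}\,|\langle Tx,\psi\rangle|\qquad\text{for all } x\in\Gamma T^*W, \tag{4.3}$$

$$\langle Tx_W,\psi\rangle=\frac{\lambda}{\alpha+\lambda}\langle y,\psi\rangle\qquad\text{for all } \alpha>0,\ x^\dagger\in\mathcal X. \tag{4.4}$$

**Proof.** By (4.1), $T$ extends to an isomorphism from $\mathcal X_{-a}$ onto $\mathcal Y$. Hence $T^*$ is an isomorphism from $\mathcal Y$ onto $\mathcal X_a$. The relations

$$(T^*)^{-1}w\perp V,\qquad\Gamma w\perp T^*V,\qquad\Gamma w\perp\Gamma T^*V \tag{4.5}$$

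impose at most $3n$ linear conditions on $w\in\mathcal X_a$. With $k:=\lceil\ell\rceil$, we can therefore find

$$w_1\in\operatorname{span}\{e_i:n<i\le5n\},\qquad w_2\in\operatorname{span}\{e_i:5k<i\le10k\}$$

that satisfy (4.5), $\|w_1\|=\|w_2\|=1$, and in addition $Tw_2\perp V$. We put

$$w:=c\,\ell^{-a}\big((n/\ell)^sw_1+w_2\big),\qquad\psi:=(T^*)^{-1}w,\qquad u:=w_2/\|w_2\|_\beta ,$$

where $c>0$ is chosen such that $\|\psi\|=1$. Since $\|w\|_a\asymp c$, we have $c\asymp1$. As $w_1$ and $w_2$ involve disjoint sets of indices, it follows that

$$\lambda:=\langle\Gamma w,w\rangle\asymp\ell^{-2(a+s)},\qquad\|\Gamma w\|\gtrsim n^{-s}\ell^{-(a+s)},\qquad\langle Tu,\psi\rangle=\langle u,w\rangle\asymp\ell^{-a-\beta}.$$

Every $x\in\Gamma T^*W$ has the form $x=\Gamma T^*v+t\,\Gamma w$ with $v\in V'$. By (4.5), $\langle Tx,\psi\rangle=t\lambda$ and $\|x\|\ge|t|\,\|\Gamma w\|$. This proves (4.3). By (4.5) we also have $G_W\psi=Q_WT\Gamma w=\lambda\psi$, so that (4.4) follows from (2.1). ∎

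For $0<\alpha\le1$ we use the notation

$$\nu:=\alpha^{-\frac1{2(a+s)}},\qquad m:=\min\{n,\nu\},\qquad\eta:=\sigma\alpha^{-1/2}m^{-s},$$

with an index $n$ if $\sigma=\sigma_n$ and $\alpha=\alpha_n$. The number $\nu$ is the frequency up to which the undiscretized method resolves the solution.

**Theorem 4.2.** *Let (4.1) hold and let $0\le\beta\le s$. Then, for all $n\in\mathbb N$, $\sigma>0$, and $0<\alpha\le1$,*

$$\sup_{\|x^\dagger\|_\beta\le1}b_n\gtrsim\nu^{s-\beta}m^{-s},\qquad\quad\kappa(\Gamma_n)\gtrsim\eta\,\big(m+\ln^+(1/\eta)\big)^{1/2}. \tag{4.6}$$

*If $\{\mathcal Y_n\}$ is order optimal, then the reverse estimates hold as well, and*

$$\sup_{\|x^\dagger\|_\beta\le1}\ \sup_{W\supset\mathcal Y_n}\rho_{\rm K}(M_W,\delta_{x^\dagger})\asymp\min\Big\{1,\ \nu^{s-\beta}m^{-s}+\eta\,\big(m+\ln^+(1/\eta)\big)^{1/2}\Big\}. \tag{4.7}$$

**Proof.** By (4.1), $K^*K\asymp\operatorname{diag}(i^{-2(a+s)})$ in the basis $\{e_i\}$. Since inversion reverses operator inequalities,

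$$\alpha C_{\mathcal Y}\asymp\operatorname{diag}\Big(\frac{i^{-2s}}{1+(\nu/i)^{2(a+s)}}\Big)\le\operatorname{diag}\big(\max\{i,\nu\}^{-2s}\big). \tag{4.8}$$

We first prove (4.6). Because $C_{\mathcal Y_n}\ge C_{\mathcal Y}$, the operator $\alpha C_{\mathcal Y_n}$ has at least $\nu$ eigenvalues $\gtrsim\nu^{-2s}$. By (2.4), it has at least $n$ eigenvalues $\gtrsim n^{-2s}$. Thus $\Gamma_n$ has at least $m$ eigenvalues $\gtrsim\eta^2$, which gives the bound for $\kappa(\Gamma_n)$.

If $\nu\ge n$, we apply Lemma 4.1 with $V=V'=\mathcal Y_n$ and $\ell=\nu$, and take $x^\dagger=u$. Then $x_V=0$ and $\lambda\asymp\alpha$. By (4.3) and (4.4),

$$2b_n\ge\|x_W-x_V\|=\|x_W\|\gtrsim n^{-s}\nu^{s-\beta}.$$

If $\nu<n$, we take $x^\dagger=k^{-\beta}e_k$. By (2.3) with $x=0$ and by (4.8), $\|x_{\mathcal Y}\|\lesssim(\nu/k)^ak^{-\beta}$. For $k=\lceil c\nu\rceil$ with a sufficiently large constant $c$, Theorem 3.1 yields

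$$b_n\ge\|x_{\mathcal Y}-x^\dagger\|\ge\tfrac12k^{-\beta}\gtrsim\nu^{-\beta}.$$

This proves (4.6).

Now let (4.2) hold and put $\bar\alpha:=m^{-2(a+s)}$. Then $\bar\alpha\ge\alpha$ and $\bar\alpha\gtrsim\gamma_n^2$. From $K^*K\le K^*Q_{\mathcal Y_n}K+\gamma_n^2I$ we obtain

$$I+\bar\alpha^{-1}K^*K\lesssim I+\alpha^{-1}K^*Q_{\mathcal Y_n}K .$$

Together with (4.8), used with $\bar\alpha$ in place of $\alpha$, this gives

$$\alpha C_W\le\alpha C_{\mathcal Y_n}\lesssim\operatorname{diag}\big(\max\{i,m\}^{-2s}\big)\qquad\text{for all } W\supset\mathcal Y_n. \tag{4.9}$$

Hence $\|\Gamma_n\|\asymp\eta^2$ and $\operatorname{tr}\Gamma_n\asymp m\eta^2$, and the upper bound for $\kappa(\Gamma_n)$ follows.

For $x^\dagger=\sum_i x_ie_i\in\mathcal X$ and $\ell\ge1$, let $x^{(\ell)}:=\sum_{i\le\ell}x_ie_i$ and

$$\theta(\ell)^2:=\ell^{2\beta}\sum_i\min\{1,i/\ell\}^{2s}x_i^2 .$$

Then

$$\|x^\dagger-x^{(\ell)}\|\le\theta(\ell)\ell^{-\beta},\qquad\|T(x^\dagger-x^{(\ell)})\|\lesssim\theta(\ell)\ell^{-a-\beta},\qquad\|x^{(\ell)}\|_\Gamma\lesssim\theta(\ell)\ell^{s-\beta}. \tag{4.10}$$

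In particular, $J_W(x^{(\nu)})\lesssim\alpha\,\theta(\nu)^2\nu^{2(s-\beta)}$ for every $W$. Using (2.3), (4.9), and (4.10), we arrive at

$$b_n\lesssim\theta(\nu)\,\nu^{s-\beta}m^{-s}\qquad\text{for all } x^\dagger\in\mathcal X. \tag{4.11}$$

Since $\theta(\nu)\le\|x^\dagger\|_\beta$, this is the required upper bound. Assertion (4.7) now follows from (3.2) and (3.4). ∎

For $\beta=s$, the term $\nu^{s-\beta}m^{-s}$ is of the order $n^{-s}+\nu^{-s}$. As in [14, Theorem 4.1], it is the sum of a discretization error and a regularization error. For $\beta<s$ and $\nu>n$, it exceeds the corresponding sum $n^{-\beta}+\nu^{-\beta}$ by a factor of the order $(\nu/n)^{s-\beta}$. A bound of the additive form therefore extends beyond $\mathcal X_\Gamma$ exactly if $\alpha\gtrsim n^{-2(a+s)}$.

Mere convergence holds in a larger range. For $0\le\beta<s$ we set

$$p:=\frac{s}{s-\beta}.$$

Note that in this case $\theta(\ell)\to0$ as $\ell\to\infty$ for every $x^\dagger\in\mathcal X_\beta$, by dominated convergence.

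**Theorem 4.3.** *Let (4.1) hold, let $\{\mathcal Y_n\}$ be order optimal, and let $1\ge\alpha_n\to0$.*

*(a) Let $0\le\beta<s$. The posterior converges stably at every $x^\dagger\in\mathcal X_\beta$ if and only if*

$$\inf_n\alpha_n\,n^{2p(a+s)}>0\qquad\text{and}\qquad\sigma_n^2\alpha_n^{-1}m_n^{1-2s}\to0 . \tag{4.12}$$

*If the first condition fails, then for every $x^\dagger$ in a residual subset of $\mathcal X_\beta$, (3.6) holds for a residual set of $\varphi$.*

*(b) Let $\alpha_n=\sigma_n^2$. If $\sigma_nn^{2s(a+s)}\to\infty$, then the posterior converges stably at $N(0,\Gamma)$-almost every $x^\dagger$. Otherwise, the set of $x^\dagger$ at which it converges stably is an $N(0,\Gamma)$-null set.*

*The negative assertions hold without order optimality.*

**Proof.** (a) The conditions in (4.12) mean that $\nu_n=O(n^p)$ and $m_n\eta_n^2\to0$. If they hold, then $\operatorname{tr}\Gamma_n\to0$ and

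$$\nu_n^{s-\beta}m_n^{-s}=\max\{\nu_n^{-\beta},(\nu_n/n^p)^{s-\beta}\}$$

is bounded. Since $\theta(\nu_n)\to0$, (4.11) gives $b_n\to0$, and convergence is stable.

The second condition is necessary by (3.4) and (4.6). If the first one fails, then (4.6) shows that the bounded linear maps

$$\mathcal X_\beta\to\mathcal X,\qquad x^\dagger\mapsto x_W-x^\dagger\qquad(n\in\mathbb N,\ W\supset\mathcal Y_n)$$

are not uniformly bounded. By the Banach–Steinhaus theorem, $\sup_nb_n=\infty$ for a residual set of $x^\dagger$. Each $b_n$ is finite by (3.2), so Theorem 3.3 yields (3.6).

(b) Let $x^\dagger=\sum_ig_i^{1/2}\xi_ie_i$ with independent standard normal $\xi_i$. Almost surely,

$$k^{-1}\sum_{i\le k}\xi_i^2\to1. \tag{4.13}$$

We take $\beta=s-\frac12$ in the definition of $\theta$. By (4.13) and summation over dyadic blocks,

$$\theta(\ell)^2\lesssim\ell^{-1}\sum_{i\le\ell}\xi_i^2+\ell^{2s-1}\sum_{i>\ell}i^{-2s}\xi_i^2$$

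is almost surely bounded in $\ell$. The condition on $\sigma_n$ means that $\nu_n=o(n^{2s})$. If it holds, then (4.11) gives $b_n=O(\nu_n^{1/2}m_n^{-s})\to0$. Since also $\operatorname{tr}\Gamma_n\asymp m_n^{1-2s}\to0$, convergence is stable.

Otherwise, there is a subsequence along which $\nu_nn^{-2s}$ is bounded away from zero. We restrict $n$ to it and note that $n/\nu_n\to0$. Using (4.1) and minimizing coordinatewise, we obtain

$$j_{\mathcal Y}\gtrsim\sum_i\min\{i^{-2a},\alpha_ni^{2s}\}\,g_i\xi_i^2\gtrsim\alpha_n\sum_{i\le\nu_n}\xi_i^2 .$$

Under the prior, $Q_Vy$ has the covariance $G_V$. Thus (2.1) implies that $\mathbb E\,j_{\mathcal Y_n}\le\alpha_nn$, and $j_{\mathcal Y_n}/(\alpha_n\nu_n)\to0$ almost surely along a further subsequence. By (4.13), almost surely $d_{\mathcal Y_n}\gtrsim\alpha_n\nu_n$ for all large $n$ in this subsequence. Moreover, (2.4) and (4.8) give

$$\|\alpha_nD_{\mathcal Y_n}\|\ge g_{n+1}-O(\nu_n^{-2s})\gtrsim n^{-2s}$$

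for large $n$. Hence $\omega_n^2\gtrsim\nu_nn^{-2s}$, and convergence is not stable by (3.4). ∎

The second condition in (4.12) holds automatically if $\alpha_n\ge\sigma_n^2$. Part (b) shows that the instability is not caused by a wrongly chosen prior. Note, however, that the residual set of harmful $\varphi$ depends on $x^\dagger$, and that nothing is claimed about a randomly chosen $\varphi$.

As an illustration, consider numerical differentiation: $\mathcal X=\mathcal Y=L^2(0,1)$ and $(Tx)(t)=\int_0^tx(r)\,dr$. Let $\Gamma=T^*T$, the covariance of a Brownian motion started at the right endpoint, and let $\mathcal Y_n$ consist of the linear splines on a uniform grid. Then (4.1) and (4.2) hold with $a=s=1$. For $\sigma_n\to0$, the unweighted posterior converges stably at every $x^\dagger\in L^2(0,1)$ if and only if $\inf_n n^2\sigma_n>0$. It converges stably at almost every Brownian path if and only if $n^4\sigma_n\to\infty$. In contrast, the assumptions on the noise level in [14] admit $\sigma_n=2^{-n}$.

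So far, divergence occurs along a subsequence and for weights chosen a priori. With logarithmically many additional measurements, both restrictions can be removed. The example depends neither on the noise levels nor on the weights.

**Theorem 4.4.** *Let (4.1) hold, let $\mathcal Y_n\subset\mathcal Y_{n+1}$ for all $n$, and let $0\le\beta<s$ and $q>p$. Then there are $x^\dagger\in\mathcal X_\beta$, a constant $c>0$, and nested spaces $W_n\supset\mathcal Y_n$ with $\dim W_n\le n+\lceil\log_2n\rceil$ such that, for all $n\ge2$, the estimate*

$$\|x\|\gtrsim n^{(q-p)(s-\beta)}(\ln n)^{-2} \tag{4.14}$$

*holds*

*(a) for $x=x_{W_n}$ with any weight $0<\alpha\le n^{-2q(a+s)}$, and*

*(b) for every $x\in\Gamma T^*W_n$ with $\|Q_{W_n}(Tx-y)\|\le c\,n^{-q(a+\beta)}(\ln n)^{-2}$.*

*For weights as in (a) and arbitrary noise levels, $\rho_{\rm K}(M_{W_n},\delta_{x^\dagger})\to1$.*

**Proof.** We construct $\psi_j$ and $u_j$, $j\in\mathbb N$, recursively. The space

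$$V_j:=\mathcal Y_{2^j}+\operatorname{span}\{\psi_i,Tu_i:i<j\}$$

has dimension at most $2^{j+1}$. Let $\psi_j$, $u_j$, and $\lambda_j$ be given by Lemma 4.1 for $V=V_j$, with $2^{j+1}$ in place of $n$ and $\ell=2^{(j+1)q}$. Then $\langle Tu_i,\psi_j\rangle=0$ for $i\ne j$. We define

$$x^\dagger:=\sum_jj^{-2}u_j\in\mathcal X_\beta,\qquad W_n:=\mathcal Y_n+\operatorname{span}\{\psi_j:j\le\lceil\log_2n\rceil\}.$$

Let $2^{j-1}<n\le2^j$. Then $W_n=V'\oplus\operatorname{span}\{\psi_j\}$ with $V'\subset V_j$. Moreover, $\ell\asymp n^q$ and

$$\langle y,\psi_j\rangle=j^{-2}\langle Tu_j,\psi_j\rangle\gtrsim n^{-q(a+\beta)}(\ln n)^{-2}.$$

In both cases we have $\langle Tx,\psi_j\rangle\gtrsim\langle y,\psi_j\rangle$. In case (a) this follows from (4.4), since $\alpha\lesssim\lambda_j$. In case (b) it follows from $\psi_j\in W_n$ if $c$ is small enough. Now (4.3) gives

$$\|x\|\gtrsim n^{q(s-\beta)-s}(\ln n)^{-2},$$

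which is (4.14). The last assertion follows from (2.6). ∎

Part (b) applies to every method that works in the trial space $\Gamma T^*W_n$ used in [14] and fits the data sufficiently well. We spell this out for the discrepancy principle. Let $\Delta_n:=\sigma_nn^{1/2}$ and $\tau>2$. For $W_n\supset\mathcal Y_n$ with $\dim W_n\le2n$, let $\hat X_n$ minimize $\|x\|_\Gamma$ subject to

$$\|Q_{W_n}(Tx-y)-E_{W_n}\|\le\tau\Delta_n . \tag{4.15}$$

Then $\hat X_n$ is either zero or the weighted posterior mean whose weight gives equality in (4.15). In particular, $\hat X_n\in\Gamma T^*W_n$.

**Corollary 4.5.** *Let (4.1) hold, let $\{\mathcal Y_n\}$ be nested and order optimal, and let $0\le\beta<s$ and $\Delta_n\to0$.*

*(a) If $\inf_n\Delta_nn^{p(a+\beta)}>0$, then $\hat X_n\to x^\dagger$ in probability for every $x^\dagger\in\mathcal X_\beta$ and all spaces $W_n$ as above.*

*(b) If $\Delta_n=O(n^{-t})$ for some $t>p(a+\beta)$, then there are $x^\dagger\in\mathcal X_\beta$ and nested spaces $W_n$ as above such that $\|\hat X_n\|\to\infty$ in probability.*

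**Proof.** Since $\dim W_n\le2n$, the probability of $\|E_{W_n}\|\le2\Delta_n$ tends to one. We argue on this event.

(a) Let $\ell:=\Delta_n^{-1/(a+\beta)}$. Then $\ell\to\infty$, $\ell=O(n^p)$, and $\theta(\ell)\to0$. By (4.10), $x^{(\ell)}$ satisfies (4.15) for large $n$. Hence $z:=\hat X_n-x^{(\ell)}$ satisfies

$$\|z\|_s\lesssim\theta(\ell)\ell^{s-\beta},\qquad\|z\|_{-a}\lesssim\|Q_{W_n}Tz\|+\gamma_n\|z\|_\Gamma\lesssim\Delta_n+n^{-(a+s)}\|z\|_s ,$$

where the constants may also depend on $\tau$. The interpolation inequality yields

$$\|z\|\le\|z\|_{-a}^{\frac s{a+s}}\|z\|_s^{\frac a{a+s}}\lesssim\theta(\ell)^{\frac a{a+s}}\ell^{-\beta}+\theta(\ell)\,n^{-s}\ell^{s-\beta}\to0 .$$

Since $x^{(\ell)}\to x^\dagger$, the assertion follows.

(b) We apply Theorem 4.4 with $p<q<t/(a+\beta)$. Since $\|Q_{W_n}(T\hat X_n-y)\|\le(\tau+2)\Delta_n$, the element $\hat X_n$ satisfies the condition in Theorem 4.4 (b) for large $n$. Thus (4.14) holds for $\hat X_n$. ∎

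These results give a further reason for the weighted approach. In [14], the weight is needed to control the noise in the norm of $\mathcal X_\Gamma$. Outside $\mathcal X_\Gamma$ it has to control the discretization as well. Under (4.1) and (4.2), Theorem 4.3 shows that the choice $\alpha_n=\max\{\sigma_n^2,n^{-2(a+s)}\}$ gives stable convergence at every $x^\dagger\in\mathcal X$ whenever $\sigma_n\to0$, and that the order of the lower bound $n^{-2(a+s)}$ cannot be reduced.
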